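\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning in Non-convex Games when Gradient Descent is the Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online and statistical non-convex learning are polynomially equivalent given an oracle that minimizes linearly perturbed losses \cite{AGH}. We ask whether the equivalence holds when the offline problem is actually tractable, because every mixture of the losses is smooth and gradient dominated. It does not, and we determine the size of the gap. If $\kappa$ is the usual bound on the number of offline gradient steps, then statistical learning has complexity $\mathrm{poly}(\kappa)$ and online learning has complexity $2^{\tilde\Theta(\kappa)}$. Equivalently, the optimal regret of an efficient learner is $T/\log T$, up to powers of $\log\log T$. The lower bound is unconditional, holds in dimension $\mathrm{poly}(\kappa)$, and persists given an exact unperturbed optimization oracle. It follows that a random linear term can make an easy non-convex problem exponentially hard. In two-player games where gradient descent finds every best response, we show that computing a coarse correlated equilibrium also takes $2^{\tilde\Theta(\kappa)}$ queries.
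\end{abstract}

\section{Introduction}
An online learner must do well on losses chosen by an adversary, while a statistical learner only faces independent samples. An efficient online learner yields an efficient statistical learner \cite{CCG}. The converse asks how much computation we must pay for robustness.

Hazan and Koren \cite{HK} showed that the price can be exponential, even given an oracle that minimizes sums of losses. Agarwal, Gonen and Hazan \cite{AGH} showed that for Lipschitz losses it becomes polynomial if the oracle also accepts a linear term, and they suggested that this term should not make the oracle's task harder. For general non-convex losses, however, neither oracle can be implemented efficiently. These results therefore leave open what happens to a non-convex problem that we can really solve offline.

The usual reason that such a problem is solvable is that its landscape has no spurious stationary points. We assume this in a strong form: under \emph{every} distribution over the losses, a point with a small gradient is nearly optimal. Gradient descent then implements the offline oracle, and statistical learning is easy in any dimension. We show that the assumption also suffices for vanishing regret, but that the cost of online learning is exponential in the number of offline gradient steps. Our upper and lower bounds have the same exponent up to logarithmic factors.

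\subsection{Setting and Main Result}
\subsubsection{Basic definitions and assumptions}
Let $\W\subseteq\R^d$ be compact and convex. All norms are Euclidean. Let $\mathcal L$ be a class of $\beta$-smooth functions on $\W$ (that is, with $\beta$-Lipschitz gradients) whose gradients have norm at most $G$. A \emph{mixture} is a finite convex combination of members of $\mathcal L$. The steepest feasible rate of descent of $L$ at $w$ is
\[
\slope_L(w)=\sup_{u\in\W\setminus\{w\}}\frac{\max\{0,\ip{\nabla L(w)}{w-u}\}}{\|w-u\|}~,
\]
which equals $\|\nabla L(w)\|$ in the interior of $\W$. We call $\mathcal L$ \emph{$D$-benign} if every mixture $L$ satisfies
\begin{equation}\label{eq:benign}
L(w)-\min_\W L\le D\cdot\slope_L(w)\qquad\text{for all }w\in\W~.
\end{equation}
Convex losses on a domain of diameter $D$ are $D$-benign. Losses that become convex after a common bi-Lipschitz change of variables are benign as well (cf.\ \cite{FHH}). For an accuracy $\epsilon\le\min\{\beta D^2,GD\}$ we write
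\[
\kappa=\beta D^2/\epsilon~.
\]
A gradient method minimizes any mixture to accuracy $\epsilon$ in $\tilde O(\kappa)$ steps.

In round $t$ the online learner plays $w_t\in\W$ and then receives $\ell_t\in\mathcal L$. Its regret is $\sum_{t\le T}\ell_t(w_t)-\min_w\sum_{t\le T}\ell_t(w)$, and its goal is expected regret at most $\epsilon T$. The statistical learner receives i.i.d.\ members of $\mathcal L$ and aims at expected excess risk at most $\epsilon$.

\subsubsection{The oracle model}
The learner knows $\W,\beta,G,D$ and $\epsilon$. The class $\mathcal L$ is a black box, and the learner accesses the losses it has received so far through two oracles.
\begin{enumerate}
\item The \textbf{gradient oracle} returns $\ell_i(w)$ and $\nabla\ell_i(w)$ for any $w\in\W$.
\item The \textbf{offline oracle} returns some exact minimizer of any given mixture of these losses.
\end{enumerate}
The \emph{oracle complexity} is the number of rounds (or samples) plus the number of oracle calls. As in \cite{HK}, and unlike \cite{AGH}, the offline oracle does not accept a linear term.

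\subsubsection{Main result}
\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] On every $D$-benign class, in every dimension, Algorithm \ref{alg:main} attains average regret $\epsilon$ with oracle complexity $\exp(O(\kappa\log^2(2GD/\epsilon)))$. It is deterministic and uses only the gradient oracle.
\item[(b)] Let $G=\beta D$ and let $\kappa$ be sufficiently large. There is a ball $\W$ of diameter $D$ in dimension at most $\kappa^{12}$ such that every randomized learner that attains expected average regret $\epsilon$ on all $D$-benign classes over $\W$ has oracle complexity $\exp(\Omega(\kappa/\log^6\kappa))$.
\end{enumerate}
\end{theorem}
For $G=\beta D$ the online complexity is thus $2^{\tilde\Theta(\kappa)}$, whereas the statistical complexity is $O(\kappa^3\log\kappa)$ (Section \ref{sec:stat}). In terms of the horizon, the best regret that can be guaranteed in all dimensions with $\mathrm{poly}(T)$ oracle calls lies between
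\begin{equation}\label{eq:rate}
\Omega\Big(\frac{\beta D^2\,T}{\log T\,(\log\log T)^6}\Big)\qquad\text{and}\qquad O\Big(\frac{\beta D^2\,T(\log\log T)^2}{\log T}\Big)~.
\end{equation}

The hard instances are well behaved in other respects. The adversary is oblivious, and the losses are nonnegative with a common zero. Every mixture even satisfies
\[
L(w)-\min L\le\max_{u\in\W}\ip{\nabla L(w)}{w-u}~,
\]
the Frank--Wolfe optimality certificate for convex functions, with the same constant. Since the dimension is $\mathrm{poly}(\kappa)$, the algorithm of \cite{AGH} would learn these instances in $\mathrm{poly}(\kappa)$ rounds if its oracle were available. So the obstacle is purely computational, and it lies in the linear term.

\begin{corollary}\label{cor:tilt}
For infinitely many $d$ there are parameters $\beta,G,D,T,1/\eta\le\mathrm{poly}(d)$ and an absolute constant $\delta>0$ for which the following task requires $2^{\Omega(d^{1/12})}$ oracle calls. Given at most $T$ losses from a $D$-benign class and a vector $\sigma$ of independent exponential variables of rate $\eta$, minimize $\sum_i\ell_i(w)-\ip{\sigma}{w}$ to accuracy $\delta$, with probability $2/3$ over $\sigma$ and the algorithm. Without the linear term, $\mathrm{poly}(d)$ gradient calls suffice.
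\end{corollary}
Section \ref{sec:games} proves the same exponential bound for computing equilibria, against arbitrary centralized algorithms.

\subsection{Related Work}
\paragraph{Learning with an optimization oracle.}
Suggala and Netrapalli \cite{SN} improved the regret of non-convex Follow-the-Perturbed-Leader (FTPL) \cite{AGH} to $\mathrm{poly}(d)\sqrt T$ and allowed approximate oracles. The lower bound of \cite{HK} uses a chain of good experts that the oracle reveals one at a time. We use such a chain too. In \cite{HK}, however, the oracle does work that no efficient black-box algorithm could do, while here local search can do all of its work.

\paragraph{Other separations.}
Blum \cite{Blum} and Bun \cite{Bun} separate PAC and private learning from online learning for Boolean classes, assuming one-way functions. Pedramfar et al.\ \cite{PKQA} exhibit smooth losses that are easy to minimize one at a time and NP-hard to learn online. Their classes are not closed under sums, and their hardness already holds for i.i.d.\ losses. It therefore does not separate online from statistical learning.

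\paragraph{Structured non-convex losses.}
Online gradient descent has regret $O(T^{2/3})$ \cite{GLH}, and in fact $O(\sqrt T)$ \cite{Barakat}, for losses that are convex after a change of variables satisfying a compatibility condition. By \eqref{eq:rate}, no bound of the form $\mathrm{poly}(d)\,T^{1-c}$ for efficient learners follows from \eqref{eq:benign} alone. For arbitrary smooth losses, \cite{HSZ,Cai} obtain guarantees against local benchmarks. Our benchmark is the global optimum.

\paragraph{Sources of the techniques.}
The nested restarts in Algorithm \ref{alg:main} come from the swap regret algorithms of \cite{DDFG,PR}. Adversaries that traverse a tree appear in the lower bounds of those papers, and with nearly orthogonal vectors in \cite{ADF}. Hiding random directions behind flat regions is standard in optimization lower bounds \cite{CDHS}. Our main technical contribution is to make such an adversary satisfy \eqref{eq:benign} at every point and for every mixture, with a nearly optimal constant.

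\subsection{Overview and Techniques}
\subsubsection{Why perturbing the leader does not work}
Suppose that all linear perturbations of a function $L$ satisfy \eqref{eq:benign}. Every $w$ is stationary for $L-\ip{\nabla L(w)}{\cdot}$, so it minimizes this function, and hence $L$ is convex. The landscape guarantee therefore extends to all the problems solved by FTPL only in the convex case.

What remains is that a smooth loss is nearly linear on a small ball, so online gradient descent can imitate one offline step. Imitating the next step requires the previous point to stay fixed for a while. Each step needs its own time scale, and the horizons multiply.

\subsubsection{Hiding a long chain in a benign landscape}
We attach random directions, called \emph{keys}, to the nodes of a binary tree of depth $k$, and present one loss per leaf from left to right. A loss vanishes once $w$ has enough weight on the keys of its own leaf or of later nodes. Later keys enter through a function that is flat near zero, so they stay hidden. To remove spurious stationary points, each loss also rewards the keys on its own root-to-leaf path.

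The difficulty is a point that has collected the keys along one path. The future losses leave this path at up to $k$ different depths, and each group wants a different key. A common descent direction then has norm $\sqrt k$, which would lose a square root in the exponent. We fix this by charging each loss for keys collected in the subtrees to its left, and giving it a second key that cancels the charge. A group that left the path $j$ levels from the end then has slope $\sqrt j$ along its second key. The squared norm of a common descent direction drops to $\sum_j 1/j=O(\log k)$.

\section{Preliminaries}
\subsection{Local descent}
Let $B(w,r)=\{u\in\W:\|u-w\|\le r\}$.
\begin{lemma}\label{lem:local}
If $L$ satisfies \eqref{eq:benign}, then $\min_{B(w,r)}L-\min L\le(L(w)-\min L)/(1+r/D)$.
\end{lemma}
\begin{proof}
Let $\mu$ be the left-hand side, and assume $\mu>0$. Fix $0<\lambda<\mu/D$ and let $u$ minimize $L+\lambda\|\cdot-w\|$ over $B(w,r)$. If $\|u-w\|<r$, then $\slope_L(u)\le\lambda$, so $L(u)-\min L\le D\lambda<\mu$, a contradiction. Hence $\|u-w\|=r$ and $\mu+\lambda r\le L(w)-\min L$. Let $\lambda\to\mu/D$.
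\end{proof}

\subsection{Online gradient descent}
Online gradient descent (OGD) on $B(w,r)$ starts at $u_1=w$. On receiving $g_m$, it lets $u_{m+1}$ be the projection of $u_m-\frac{r}{G\sqrt M}g_m$ onto $B(w,r)$.
\begin{lemma}[\cite{Zinkevich}]\label{lem:ogd}
If $\|g_m\|\le G$ for all $m$, then $\sum_{m=1}^M\ip{g_m}{u_m-u}\le Gr\sqrt M$ for all $u\in B(w,r)$.
\end{lemma}

\subsection{Random directions}
If $a$ is uniform on the unit sphere of $\R^d$, then for every fixed $w\ne0$ and $s>0$ (see \cite{Ball}),
\begin{equation}\label{eq:cap}
\Pr[\,|\ip aw|\ge s\,]\le2\exp\big(-ds^2/(2\|w\|^2)\big)~.
\end{equation}

\section{Nested Gradient Descent}
Set
\[
r=\frac D{8\kappa},\qquad\theta=\frac1{9\kappa},\qquad M=\big\lceil(4GD/\epsilon)^2\big\rceil,\qquad K=\big\lceil9\kappa\ln(2GD/\epsilon)\big\rceil,\qquad T=M^K~.
\]
For $0\le i\le K$, split the rounds into consecutive \emph{blocks of level $i$}, each of length $M^{K-i}$. Let $L_I$ be the average loss over a block $I$. The algorithm assigns a point $w_I$ to each block when the block begins.

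\begin{algorithm}
\caption{Nested gradient descent}\label{alg:main}
\begin{algorithmic}
\STATE Call $\mathrm{Run}([T],w)$ for an arbitrary $w\in\W$, where $\mathrm{Run}(I,w_I)$ is the following procedure.
\IF{$I$ is a single round}
\STATE Play $w_I$
\ELSE
\STATE Split $I$ into blocks $J_1,\dots,J_M$ of the next level, and start OGD on $B(w_I,r)$
\FOR{$m=1$ \TO $M$}
\STATE Let $w_{J_m}$ be the current iterate of OGD, and call $\mathrm{Run}(J_m,w_{J_m})$
\STATE Feed $\nabla L_{J_m}(w_I)$ to OGD
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{The Upper Bound}
\begin{lemma}\label{lem:step}
Let $L_1,\dots,L_M$ be mixtures, possibly chosen adaptively, with average $L$. Let $u_1,\dots,u_M$ be the iterates of OGD on $B(w,r)$ with $g_m=\nabla L_m(w)$. Then
\[
\frac1M\sum_{m}L_m(u_m)\le(1-\theta)L(w)+\theta\big(\min L+\epsilon/2\big)~.
\]
\end{lemma}
\begin{proof}
Let $u$ minimize $L$ over $B(w,r)$. By smoothness, Lemma \ref{lem:ogd}, and smoothness again,
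\[
\frac1M\sum_mL_m(u_m)\le L(w)+\ip{\nabla L(w)}{u-w}+\frac{Gr}{\sqrt M}+\frac{\beta r^2}2\le L(u)+\frac{Gr}{\sqrt M}+\beta r^2~.
\]
The last two terms sum to at most $\frac\epsilon{32\kappa}+\frac\epsilon{64\kappa}\le\theta\epsilon/2$. Since $\kappa\ge1$, Lemma \ref{lem:local} gives $L(u)\le(1-\theta)L(w)+\theta\min L$.
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:main}(a))}
Let $w^\star$ minimize the total loss, and let $\Delta_i$ be the average of $L_I(w_I)-L_I(w^\star)$ over the blocks of level $i$. By \eqref{eq:benign}, $\Delta_0\le GD$. Apply Lemma \ref{lem:step} in each block and use $\min L_I\le L_I(w^\star)$ to get
\begin{equation}\label{eq:rec}
\Delta_{i+1}\le(1-\theta)\Delta_i+\theta\epsilon/2~.
\end{equation}
The average regret is $\Delta_K\le e^{-\theta K}GD+\epsilon/2\le\epsilon$. There are $M^K$ rounds, with $K$ gradient calls in each.
\end{proof}
For the upper bound in \eqref{eq:rate}, take $\kappa$ of order $\log T/(\log\log T)^2$ so that $M^K\le\sqrt T$, and restart every $M^K$ rounds. The leftover rounds cost at most $GD\sqrt T$.

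\subsection{The Statistical Setting}\label{sec:stat}
With i.i.d.\ losses no nesting is needed. Apply Lemma \ref{lem:step} to $M$ fresh samples, and move from $w$ to a uniformly random $u_m$. The point $u_m$ is independent of the $m$-th sample, and the expected empirical minimum is at most the minimal risk. So the expected excess risk obeys \eqref{eq:rec}, and $KM$ samples and gradient calls suffice. The next section shows that the passage from $KM$ to $M^K$ is essentially unavoidable.

\section{The Lower Bound}
Throughout, $k$ is a sufficiently large integer, and $O(\cdot)$ hides absolute constants. Let
\[
N=2^k,\qquad d=k^{12},\qquad\Lambda=2\ln k,\qquad b=\tfrac15\sqrt{k/\Lambda},\qquad R=C_0k\Lambda^{3/2},
\]
where the absolute constant $C_0\ge1$ is chosen in \eqref{eq:h} below. The domain $\W$ is the ball of radius $13\Lambda R<k^{5/4}$ around the origin of $\R^d$.

\subsection{The Construction}
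Take a complete binary tree of depth $k$, and call its leaves $1,\dots,N$ from left to right. Let $\prec$ be the preorder on nodes: a node comes first, then its left subtree, then its right subtree. Let $P_t$ be the set of nodes on the path from the root to leaf $t$, and let $P'_t$ be the set of right children in $P_t$. For a right child $s$, let $S(s)$ be the subtree rooted at its left sibling. For fixed $t$, the subtrees $S(s)$ with $s\in P_t'$ are disjoint from each other and from $P_t$, and all their nodes precede $t$.

Each node $s$ carries two coordinates $y_s,z_s$. Let $E$ be the set of all coordinates, so $|E|\le2^{k+2}$, and write $x=(y,z)\in\R^E$. With $(\cdot)_+=\max\{\cdot,0\}$, define
\begin{align*}
\rho_s(x)&=\Big(16+z_s^2+\sum_{p\in S(s)}(y_p-2)_+^2\Big)^{1/2},& q_s(x)&=(\rho_s(x)-z_s)^2,\\
f_t(x)&=\sum_{s\in P_t}(4-y_s)_+^2+\sum_{s\in P'_t}q_s(x),& g_t(x)&=\sum_{s\succeq t}\big((y_s-1)_+^2+(z_s-1)_+^2\big),\\
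U_t(x)&=1+\ln\Big(1+\frac{f_t(x)}k\Big)-\frac{g_t(x)}k~.
\end{align*}
The first sum in $f_t$ rewards the path to $t$. The term $q_s$ is the charge for the subtree $S(s)$, and increasing $z_s$ cancels it. We call $g_t$ the \emph{gate}, since a large value of it switches the loss off.

Each coordinate $e$ has a \emph{key}, a unit vector $a_e\in\R^d$. Let $Aw=(\ip{a_e}w)_{e\in E}$. The keys are \emph{incoherent} if $|\ip{a_e}{a_{e'}}|\le k^{-5}$ for all $e\ne e'$. Let $\chi(u)=\int_0^u\min\{1,s_+\}\,ds$, a smoothed version of $u_+$. The losses are
\[
\ell_t(w)=\chi(V_t(w))+\Pi(w),\qquad\text{where}\quad V_t(w)=U_t(Aw),\quad\Pi(w)=(\|w\|-R)_+^2/b^2~.
\]
Finally, let $w^{(t)}$ be $1+\sqrt{\Lambda k}$ times the key of the coordinate $y_t$.

\subsection{Main Lemma}
\begin{lemma}\label{lem:key}
Suppose that the keys are incoherent.
\begin{enumerate}
\item[(a)] Each $\ell_t$ is nonnegative and $4/b^2$-smooth on $\W$.
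\item[(b)] $\ell_i(w^{(t)})=0$ for all $i\le t$.
\item[(c)] For every $w\in\W$ there is $\hat w\in\W$ such that $\ell_t(w)\le\ip{\nabla\ell_t(w)}{w-\hat w}$ for all $t$ simultaneously.
\end{enumerate}
\end{lemma}
The adversary presents $\ell_1,\ell_2,\dots$ in order. The offline oracle returns $w^{(t)}$, where $t$ is the largest index of positive weight in the query. This is an exact minimizer by (a) and (b).

\begin{lemma}\label{lem:hide}
For every learner that plays at most $N$ rounds and makes at most $N$ oracle calls, there are incoherent keys such that, with probability at least $5/6$, we have $\ell_t(w_t)\ge1/2$ in every round.
\end{lemma}
\begin{proof}
Draw the keys independently and uniformly from the sphere. By \eqref{eq:cap}, they are incoherent except with probability at most $2|E|^2e^{-k^2/2}=o(1)$.

Let $E_t$ be the set of coordinates of the nodes $s\preceq t$, with $E_0=\emptyset$. A coordinate outside $E_t$ enters $\ell_1,\dots,\ell_t$ only through a gate term $(x_e-1)_+^2$. Let \emph{stage $t$} consist of the oracle calls between rounds $t$ and $t+1$, together with the choice of $w_{t+1}$.

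Consider a simulation in which gradient calls in stage $t$ are answered after deleting all gate terms with $e\notin E_t$. Offline calls are answered as above, and the learner is stopped if it exceeds its budget. Every point chosen in stage $t$ of the simulation is determined by the learner's coins and the keys in $E_t$. Apply \eqref{eq:cap} and a union bound over at most $2N$ points and $|E|$ keys. With probability $1-o(1)$, for every $t$, each point $w$ chosen in stage $t$ has $\ip{a_e}w<1$ for all $e\notin E_t$.

On this event the deleted terms vanish near each query point, so by induction the real run coincides with the simulation. All coordinates in $g_t$ lie outside $E_{t-1}$. Hence $g_t(Aw_t)=0$, so $V_t(w_t)\ge1$ and $\ell_t(w_t)\ge1/2$. Averaging over the keys completes the proof.
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:main}(b))}
The inequality in Lemma \ref{lem:key}(c) is linear in the loss, and every mixture has minimum $0$, attained at $w^{(N)}$. So the class is benign, with constant equal to the diameter $26\Lambda R$. The smoothness times the squared diameter is
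\[
(4/b^2)(26\Lambda R)^2\le C_1k\ln^6k
\]
for an absolute constant $C_1$. Take the largest $k$ with $5C_1k\ln^6k\le\kappa$, so that $k=\Omega(\kappa/\log^6\kappa)$. Rescale the domain to diameter $D$ and multiply the losses by $5\epsilon$. The class becomes $\beta$-smooth and $D$-benign. Its gradients vanish at the common zero, so they have norm at most $\beta D$. By Lemma \ref{lem:hide}, a learner of oracle complexity at most $2^k$ has expected average regret at least $5\epsilon\cdot\frac12\cdot\frac56>\epsilon$ on one such class.
\end{proof}
Taking $k=\Theta(\log T)$ gives the lower bound in \eqref{eq:rate}.

\subsection{Proof of Lemma \ref{lem:key}}
We first work in $\R^E$, where the keys are in effect orthogonal, and then pass to $\R^d$.

\begin{lemma}\label{lem:calc}
The function $f_t$ is convex, $U_t$ is $20/k$-smooth, and $\|\nabla U_t\|\le\sqrt{6/k}+2\sqrt{g_t}/k$. For $p\in S(s)$,
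\begin{equation}\label{eq:q}
0\le\frac{\partial q_s}{\partial y_p}\le4(y_p-2)_+~,\qquad\frac{\partial q_s}{\partial z_s}\le0~,\qquad\frac{\partial q_s}{\partial z_s}\le-\frac{\rho_s}2\ \text{ if }z_s\le2~.
\end{equation}
\end{lemma}
This is a direct calculation, given in the Appendix. The next lemma supplies a short direction that helps all $N$ losses at once.

\begin{lemma}\label{lem:dir}
For every $x\in\R^E$ there is a vector $v\ge0$ with at most $k+2$ nonzero entries, $\|v\|=O(\sqrt\Lambda)$ and $\ip vx\le O(\sqrt k)$, such that every leaf $t$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $\ip{\nabla f_t(x)}v\le0$ and $\ip{\nabla g_t(x)}v\ge1$.
\item[(ii)] $\ip{\nabla f_t(x)}v\le-1$ and $\ip{\nabla g_t(x)}v\ge0$, and every coordinate that appears in $g_t$ is less than $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $g_t$ is nondecreasing, $\ip{\nabla g_t}v\ge0$ for every $v\ge0$. Call a node \emph{active} if one of its two coordinates is at least $2$. If no node is active, let $v$ be the basis vector of the $y$-coordinate of the root. Then (ii) holds for all $t$.

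Otherwise, let $p$ be the last active node in preorder, and let $e$ be a coordinate of $p$ with $x_e\ge2$. Let $p_0,\dots,p_k$ be the path from the root through $p$ to the leftmost leaf in the subtree of $p$. Thus $p_k$ is the first leaf with $p_k\succeq p$. Let $m$ be the least index with $y_{p_m}<3$, and let $m=k+1$ if there is none. Define $v=v^1+v^2+v^3$ as follows.
\begin{itemize}
\item $v^1$ has the single entry $1/x_e$ at $e$.
\item $v^2$ has the single entry $3$ at $y_{p_m}$. If $m=k+1$, then $v^2=0$.
\item For each $1\le i\le\min\{m,k\}$ such that $p_i$ is a left child, with sibling $s_i$, the vector $v^3$ has the entry $34/\sqrt{m-i+1}$ at $z_{s_i}$.
\end{itemize}
The bound on $\|v\|$ follows from $\sum_{j\le k+1}1/j=O(\Lambda)$. Each $s_i$ comes after $p_k$ and is therefore inactive. Hence $\ip vx\le1+9+68\sum_{j\le k+1}j^{-1/2}=O(\sqrt k)$.

Fix a leaf $t$. A partial derivative of $f_t$ can be positive only at the $y$-coordinate of a node in $S_t=\bigcup_{s\in P_t'}S(s)$. By \eqref{eq:q}, we always have
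\[
\ip{\nabla f_t}{v^1}\le4,\qquad\ip{\nabla f_t}{v^2}\le12,\qquad\ip{\nabla f_t}{v^3}\le0~.
\]

\emph{Case 1: $t\preceq p$.} The set $S_t$ is closed under taking descendants, and it does not contain $p_k\succeq t$. So it contains no $p_i$, and $\ip{\nabla f_t}v\le0$. The coordinate $e$ appears in $g_t$, so $\ip{\nabla g_t}v\ge2(x_e-1)/x_e\ge1$. This is (i).

In the two remaining cases $t\succ p$, so all coordinates in $g_t$ are less than $2$.

\emph{Case 2: $t\succ p$, $m\le k$ and $p_m\in P_t$.} Here $\partial f_t/\partial y_{p_m}=-2(4-y_{p_m})\le-2$. So $\ip{\nabla f_t}v\le4-6$, which gives (ii).

\emph{Case 3: $t\succ p$, and Case 2 fails.} If $t=p_k$, then $p_k$ is inactive, so $m\le k$ and Case 2 holds. Therefore $t\succ p_k$, and $P_t$ leaves the path $p_0,\dots,p_k$ through $s_i$ for some $i\le\min\{m,k\}$. The subtree $S(s_i)$ contains the $m-i$ nodes $p_i,\dots,p_{m-1}$, whose $y$-coordinates are at least $3$. Thus $\rho_{s_i}\ge\sqrt{m-i+1}$. Since $z_{s_i}<2$, \eqref{eq:q} gives $\ip{\nabla f_t}{v^3}\le-17$. So $\ip{\nabla f_t}v\le4+12-17=-1$, which gives (ii).
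\end{proof}

\begin{proof}\textbf{(of Lemma \ref{lem:key}: parts (a) and (b))}
For $Z\subseteq E$, let $A_Z$ consist of the rows of $A$ indexed by $Z$. By incoherence,
\begin{equation}\label{eq:gram}
\|A_ZA_Z^\top-I\|\le k^{-2}\quad\text{and}\quad\|A_Z\|^2\le2\qquad\text{whenever }|Z|\le k^3~.
\end{equation}
Let $\|w\|<k^{5/4}$, $x=Aw$ and $H=\{e:|x_e|\ge1\}$. Any $Z\subseteq H$ of size at most $k^3$ satisfies $|Z|\le\|A_Zw\|^2\le2k^{5/2}$. Hence $|H|\le2k^{5/2}$.

Let $Z$ consist of $H$ and the coordinates of the nodes in $P_t$. Then $|Z|\le k^3$, and near $x$ the function $U_t$ depends only on the coordinates in $Z$. Using $(4-y)_+^2\le32+2y^2$ and $q_s\le4\rho_s^2$, we get
\[
f_t(x)\le96(k+1)+4\|A_Zw\|^2\le9k^{5/2}~,
\]
and therefore
\begin{equation}\label{eq:range}
V_t(w)\le\Lambda-g_t(Aw)/k~.
\end{equation}
For $i\le t$ we have $g_i(Aw^{(t)})\ge\Lambda k$. Since $\|w^{(t)}\|\le R$, this proves (b).

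Where $V_t>-1$, \eqref{eq:range} gives $g_t\le(\Lambda+1)k$. Lemma \ref{lem:calc} and \eqref{eq:gram} then yield
\begin{equation}\label{eq:grad}
\|\nabla U_t(x)\|\le3\sqrt{\Lambda/k}~,\qquad\|\nabla V_t(w)\|\le1/b~,
\end{equation}
and $\nabla V_t$ is locally $40/k$-Lipschitz. On this open set, $\chi'(V_t)\nabla V_t$ is locally Lipschitz with constant $1/b^2+40/k\le2/b^2$. On the open set where $V_t<0$, it vanishes. Since $\W$ is convex, $\chi(V_t)$ is $2/b^2$-smooth on $\W$. So is $\Pi$, which is $b^{-2}$ times the squared distance to a ball. This proves (a).
\end{proof}

\begin{proof}\textbf{(of Lemma \ref{lem:key}: part (c))}
Fix $w\in\W$ and $x=Aw$. Let $v$ be given by Lemma \ref{lem:dir}, and let $\bar x$ be $x$ with every coordinate clipped to $[-2,2]$. Put
\[
\tau=300\Lambda k,\qquad u=\bar x-x+\tau v,\qquad h=A^\top u~.
\]
None of these depends on $t$.

\emph{Step 1: $u$ decreases every positive $U_t$.} Suppose that $V_t(w)>0$, so $g_t(x)\le\Lambda k$ by \eqref{eq:range}. We have $f_t(\bar x)\le36(k+1)+80k\le200k$, so convexity gives $\ip{\nabla f_t(x)}{\bar x-x}\le200k-f_t(x)$. Coordinate by coordinate, $\ip{\nabla g_t(x)}{\bar x-x}\ge-2g_t(x)$, and this inner product is $0$ in case (ii) of Lemma \ref{lem:dir}. Since $\nabla U_t=\nabla f_t/(k+f_t)-\nabla g_t/k$,
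\[
\ip{\nabla U_t(x)}u\le
\begin{cases}
200+2\Lambda-\tau/k&\text{in case (i),}\\
(200k-f_t(x)-\tau)/(k+f_t(x))&\text{in case (ii).}
\end{cases}
\]
Both bounds are at most $-1$.

\emph{Step 2: passing to $\R^d$.} The vector $\bar x-x$ is supported on $H$ and has norm at most $\sqrt2\|w\|$. So $\|u\|=O(k^{5/4})$, and the supports of $u$ and $\nabla U_t(x)$ together have size at most $k^3$. By \eqref{eq:gram} and \eqref{eq:grad},
\[
\ip{\nabla V_t(w)}h=\ip{\nabla U_t(x)}{AA^\top u}\le-1+O(k^{-3/4})\le-\tfrac34\qquad\text{whenever }V_t(w)>0~.
\]
Moreover $\|h\|\le\sqrt2\|u\|\le2\|w\|+O(k\Lambda^{3/2})$. Since $\ip{\bar x-x}x\le0$, we also have $\ip hw=\ip ux\le O(k^{3/2}\Lambda)$. The implied constants do not depend on $C_0$, and $bR=C_0k^{3/2}\Lambda/5$. We choose $C_0$ so that
\begin{equation}\label{eq:h}
\|h\|\le2\|w\|+R\qquad\text{and}\qquad\ip hw\le bR/8~.
\end{equation}

\emph{Step 3: the case $\|w\|\le R+b$.} Write $\lambda=(\|w\|-R)_+$. Let $h'=h$ if $\lambda=0$, and $h'=h-\frac b4\frac w{\|w\|}$ otherwise. Set $\hat w=w+2\Lambda h'$. Since $b\le R$, we have $\|h'\|\le6R$ and $\|\hat w\|\le13\Lambda R$, so $\hat w\in\W$.

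If $V_t(w)>0$, then $\ip{\nabla V_t(w)}{h'}\le-1/2$ by \eqref{eq:grad}. Using $V_t\le\Lambda$, the convexity of $\chi$ and $\chi(0)=0$,
\[
\ip{\nabla(\chi\circ V_t)(w)}{w-\hat w}\ge\Lambda\chi'(V_t(w))\ge V_t(w)\chi'(V_t(w))\ge\chi(V_t(w))~.
\]
If $V_t(w)\le0$, both ends are zero. If $\lambda>0$, then $\ip{h'}{w/\|w\|}\le-b/8$ by \eqref{eq:h}, and so
\[
\ip{\nabla\Pi(w)}{w-\hat w}\ge\frac{2\lambda}{b^2}\cdot\frac{\Lambda b}4\ge\frac{\lambda^2}{b^2}=\Pi(w)~.
\]
If $\lambda=0$, both ends are zero. Adding the two inequalities gives (c).

\emph{Step 4: the case $\lambda=\|w\|-R>b$.} Take $\hat w=0$. By \eqref{eq:grad},
\[
\ip{\nabla\ell_t(w)}w\ge\|w\|\Big(\frac{2\lambda}{b^2}-\frac1b\Big)\ge\frac{(R+\lambda)\lambda}{b^2}\ge\frac Rb+\Pi(w)\ge\ell_t(w)~,
\]
because $R/b\ge\Lambda\ge\chi(V_t(w))$.
\end{proof}

\section{Implications to Non-convex Games}\label{sec:games}
Consider a game in which player $i$ chooses $w_i$ from a compact convex set and has loss $F_i(w_i,w_{-i})$. Call the game \emph{benign} if, for each $i$, the functions $F_i(\cdot,w_{-i})$ form a $D$-benign class with parameters $\beta$ and $G=\beta D$. A gradient method then finds an approximate best response to any mixed strategy in polynomial time.

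A distribution over profiles is an \emph{$\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE) if $\E F_i(w_i,w_{-i})\le\E F_i(u,w_{-i})+\epsilon$ for every player $i$ and every fixed action $u$. This is weaker than both correlated and mixed Nash equilibrium. A \emph{query} is a profile, and its answer consists of the players' losses and their gradients at that profile.

\begin{theorem}\label{thm:games}
\begin{enumerate}
\item[(a)] In every benign game, an $\epsilon$-CCE can be found with $\exp(O(\kappa\log^2(2\kappa)))$ queries per player.
\item[(b)] For large $\kappa$, every algorithm that outputs an $\epsilon$-CCE with probability $1/2$ in all benign two-player games of dimension at most $\kappa^{12}$ makes $\exp(\Omega(\kappa/\log^6\kappa))$ queries. This holds even for symmetric games with a dominant strategy.
\item[(c)] In every benign two-player zero-sum game, a pure $\epsilon$-equilibrium can be found with $\mathrm{poly}(\kappa)$ queries.
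\end{enumerate}
\end{theorem}
With the perturbed best responses of \cite{AGH}, the games in (b) would be solved in $\mathrm{poly}(\kappa)$ rounds. Efficient best responses alone do not make equilibria easy. Part (c) is close to known results under two-sided gradient dominance \cite{DFG}, and we include it for contrast. It shows that a benign zero-sum game, such as an idealized GAN, can be solved exponentially faster than the worst-case guarantee of any no-regret algorithm would suggest. The proof of the theorem is in the Appendix.

\section{Discussion}
When tractability comes from the landscape, the price of robustness is exponential in the offline iteration count. The exponent of the slope in \eqref{eq:benign}, which is the exponent that convexity provides, is exactly where this begins. For any larger exponent, a stability argument of the kind used in \cite{CP} gives a polynomial bound.

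\begin{proposition}\label{prop:ftl}
If every mixture satisfies $L(w)-\min L\le C\cdot\slope_L(w)^p$ on $\W$ for some $p>1$, then Follow-the-Leader has regret at most $CG^p\sum_{t\le T}t^{1-p}$.
\end{proposition}
For $p\le1$, our hard instances satisfy this hypothesis with $C=DG^{1-p}$. Online learning under such a condition therefore has polynomial oracle complexity if and only if $p>1$.

Our lower bound concerns black-box algorithms on a constructed class, and it leaves a polylogarithmic gap in the exponent. It would be interesting to know whether a natural model, such as a neural network with a benign landscape, exhibits the same behavior.

\appendix
\section{Omitted Proofs}
\begin{proof}\textbf{(of Lemma \ref{lem:calc})}
The function $\rho_s-z_s$ is convex and lies in $[0,2\rho_s]$, so $q_s$ and $f_t$ are convex. We have
\[
\frac{\partial q_s}{\partial y_p}=\frac{2(\rho_s-z_s)(y_p-2)_+}{\rho_s}~,\qquad\frac{\partial q_s}{\partial z_s}=-\frac{2(\rho_s-z_s)^2}{\rho_s}~.
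\]
If $z_s\le2$, then $z_s\le\rho_s/2$ because $\rho_s\ge4$. This proves \eqref{eq:q}.

Let $\rho(\xi,z)=(16+z^2+\|\xi\|^2)^{1/2}$ and $Q=(\rho-z)^2$. Since $\|\nabla(\rho-z)\|\le2$ and $\|\nabla^2\rho\|\le1/\rho$, we have $\|\nabla^2Q\|\le8+4=12$. The formulas above show that $\nabla q_s$ is $\nabla Q$ evaluated at $\xi_p=(y_p-2)_+$ and $z=z_s$. This substitution is $1$-Lipschitz, so $q_s$ is $12$-smooth.

The terms of $f_t$ involve disjoint sets of coordinates, so $f_t$ is $12$-smooth. It is nonnegative on all of $\R^E$, hence $\|\nabla f_t\|^2\le24f_t$ and $\|\nabla f_t\|/(k+f_t)\le\sqrt{6/k}$. It follows that $\ln(1+f_t/k)$ is $(12/k+6/k)$-smooth. Finally, $g_t$ is $2$-smooth and $\|\nabla g_t\|^2=4g_t$.
\end{proof}

\begin{proof}\textbf{(of Corollary \ref{cor:tilt})}
We use Theorem 1 of \cite{SN}, stated with our Euclidean parameters. Suppose that the domain has diameter at most $D$, the losses are $G$-Lipschitz, and $w_t$ minimizes $\sum_{i<t}\ell_i(w)-\ip{\sigma_t}w$ to accuracy $\delta$, where $\sigma_t$ has independent exponential coordinates of rate $\eta$. Then the expected average regret is $O(\eta d^2DG^2+dD/(\eta T)+\delta)$. For the losses of Lemma \ref{lem:key}, choose $1/\eta,T\le\mathrm{poly}(k)$ and a constant $\delta$ that make this less than $1/4$.

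Suppose that a solver performs the task with at most $2^k/T$ calls. Consider the learner that plays the solver's answer in each round, with a fresh $\sigma_t$, and fix keys as in Lemma \ref{lem:hide}. Now replace each answer that is not $\delta$-accurate by an exact minimizer. The loss sequence is fixed in advance, so the regret bound applies to the corrected plays. Yet each corrected play has loss at least $1/2$ with probability at least $\frac56-\frac13=\frac12$, while $w^{(N)}$ has loss $0$. This is a contradiction. The claim for $\sigma=0$ follows by iterating Lemma \ref{lem:step} with all $L_m$ equal and keeping the best $u_m$.
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:games})}
(a) Let every player run Algorithm \ref{alg:main}. Its guarantee holds for every loss sequence, so the empirical distribution of play is an $\epsilon$-CCE.

(b) Let $\psi:\R\to[0,1]$ be smooth and nondecreasing, with $\psi(0)=0$ and $\psi(1/2)=1$. Put $c_0=1$ and $c_t(w)=\psi(g_t(Aw)/k)$ for $1\le t\le N$. Since $g_t$ is nonincreasing in $t$, the weights $\pi_t=c_{t-1}-c_t$ are nonnegative, and they sum to $1-c_N\le1$. A player who plays $w$ against $w'$ has loss
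\[
F(w,w')=\sum_{t=1}^N\pi_t(w')\,\ell_t(w)~.
\]
By Lemma \ref{lem:key}, for incoherent keys this game is benign, with the same parameters as the $\ell_t$. The action $w^{(N)}$ always has loss $0$, so it is dominant.

We claim that $F(w,w')+F(w',w)\ge1/8$ whenever $g_N(Aw)=g_N(Aw')=0$. Let $j(w)$ be the largest $t$ with $g_t(Aw)\ge k/2$, or $0$ if there is none. By symmetry, assume $j(w)\le j(w')$. Then $\pi(w')$ is a probability vector supported on indices $t>j(w')\ge j(w)$. For these indices $V_t(w)>1/2$, so $\ell_t(w)\ge1/8$. This proves the claim. In a $\frac1{32}$-CCE each player has expected loss at most $\frac1{32}$. So at least half of its mass lies on profiles where $g_N$ is positive for one of the players.

Now draw the keys at random, and consider an algorithm that makes fewer than $N$ queries. Simulate it, answering the $n$-th query after deleting all gate terms outside $E_{n-1}$. Then $\pi_t$ vanishes identically for $t>n$, so the answer depends only on the keys in $E_n$. Thus the $n$-th query is independent of the keys outside $E_{n-1}$, and a profile drawn from the output is independent of the keys outside $E_{N-1}$. As in Lemma \ref{lem:hide}, with probability $1-o(1)$ the keys are incoherent, the simulation agrees with the real run, and $g_N$ vanishes at both points of the drawn profile. Hence the output is a $\frac1{32}$-CCE with probability $o(1)$. Rescale as in the proof of Theorem \ref{thm:main}(b), with $32$ in place of $5$.

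(c) Let $x$ minimize $F(x,y)$ and let $y$ maximize it. Put $\phi(x)=\max_yF(x,y)$ and $\underline v=\sup_q\min_x\E_{y\sim q}F(x,y)$, where $q$ ranges over finitely supported distributions. By \eqref{eq:benign}, $\phi\le\underline v+GD$.

Given $x$, apply Lemma \ref{lem:step} at $x$ with $L_m=F(\cdot,y_m)$, where $y_m$ is a $\theta\epsilon$-accurate best response to $u_m$. Each $y_m$ costs $\mathrm{poly}(\kappa)$ queries. Let $x^+$ be the $u_m$ with the least value $F(u_m,y_m)$. Since $L(x)\le\phi(x)$ and $\min L\le\underline v$,
\[
\phi(x^+)\le(1-\theta)\phi(x)+\theta(\underline v+3\epsilon/2)~.
\]
After $K$ such steps we reach $\hat x$ with $\phi(\hat x)\le\underline v+2\epsilon$. Symmetrically, we find $\hat y$ with $\min_xF(x,\hat y)\ge\overline v-2\epsilon$, where $\overline v=\inf_p\max_y\E_{x\sim p}F(x,y)\ge\underline v$. So $(\hat x,\hat y)$ is a $4\epsilon$-equilibrium. Replace $\epsilon$ by $\epsilon/4$.
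\end{proof}

\begin{proof}\textbf{(of Proposition \ref{prop:ftl})}
Let $L_t$ be the average of the first $t$ losses, with $L_0=0$, and let $w_t$ minimize $L_{t-1}$. Then $\slope_{L_{t-1}}(w_t)=0$, so $\slope_{L_t}(w_t)\le G/t$. Since $\ell_t(w_t)=tL_t(w_t)-(t-1)\min L_{t-1}$, the regret equals $\sum_tt\,(L_t(w_t)-\min L_t)$, which is at most $\sum_tt\,C(G/t)^p$.
\end{proof}

\end{document}
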